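# A Short Proof of Manipulation Resistance for Reputation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reputation system should help honest users even when most of its data comes from attackers. Christiano (2016a) showed that this is possible: a polynomial-time algorithm can filter $T$ proposed interactions among $N$ participants so that every group of users has regret $\mathcal O(\sqrt[3]{T^2N})$. His proof combines semidefinite programming, a stability analysis of a slowly changing policy and, when users interact with one another, an artificial currency.

We prove the same theorems without these components. Our algorithm stores one positive definite matrix and reads each decision from two columns of its inverse. The analysis rests on a single potential function and uses only elementary linear algebra and conditional expectations.

**Keywords:** Online learning, manipulation-resistance, collaborative filtering, reputation systems

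## 1. Introduction

Anyone who relies on the reviews of strangers relies on data that an attacker could have written. If attackers can copy honest behavior exactly, there is no hope of screening them out. One can instead ask for a system that serves every group of users well, so that it serves the honest group without identifying it.

Christiano (2016a) constructed such a system. We give a simpler construction and proof, with the same model, benchmarks and regret rate. The proof has two steps.

The first step is to keep track of exponentially many groups. The original algorithm does this by solving a log-determinant semidefinite program in each round, and its analysis imports the strong concavity of that objective. We use an explicit matrix update, analyzed from scratch with the potential $v^\top Mv+\operatorname{tr}M^{-1}$.

The second step is to protect all groups at once. The original algorithm learns corrections to a persistent policy, and must then show that the policy moves slowly. We observe that a group's regret is itself a quadratic form in an indicator vector, and we choose the probability of interaction that cancels the first-order change in the potential.

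The same rule handles interactions with unequal payoffs. The account balances and transfers of the original proof are not needed.

Section 2 states the theorems and Section 3 explains the idea. Sections 4 and 5 give the algorithms. The proof of the main theorem occupies Appendices A and B.

### 1.1. Related work

**Manipulation-resistant learning:** The model, the theorems and the use of positive semidefinite matrices to represent groups come from Christiano (2016a). Our decision ratio is the analogue of the steady state $J/(J+C)$ in his Lemma 6, and our weights $\lambda_i$ are modeled on the weights $\beta_i$ in his Appendix D. Christiano (2016b) treats collaborative prediction with expert advice. That algorithm needs full feedback and lists all experts, of which there would be exponentially many here. His dissertation (Christiano (2017)) also covers collaborative filtering. We have consulted only its abstract, which names a semidefinite programming algorithm as a key ingredient.

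**Matrix prediction:** Hazan et al. (2012) learn cuts online with logarithmic losses in the regret, which Christiano (2014) removed using the log-determinant regularizer. Awasthi et al. (2015) and Moridomi et al. (2017) refined its analysis. Our Lemma 3 gives a bound of the same form without solving an optimization problem.

**Barrier potentials:** The trace of the inverse is the barrier of Batson et al. (2012). Allen-Zhu et al. (2015) connected it to regret minimization, and Gupta et al. (2026) use it for online inverse optimization. Our addition is to control each column of the inverse by unit increments of the diagonal, which the potential pays for.

**Standard online learning techniques:** Choosing an action that cancels the weighted regret is the method of Blackwell (1956), familiar from sleeping experts (Freund et al. (1997); Blum and Mansour (2007)). Our feedback model is apple tasting (Helmbold et al. (2000)), handled as usual by importance weighting. Our treatment of out-of-range predictions is in the spirit of Cutkosky and Orabona (2018). Bounding a martingale by running a learner on it is a known device; see Rakhlin and Sridharan (2017). We prove the instances that we need.

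## 2. The model

### 2.1. Collaborative filtering: users and resources

Let $\mathcal X$ be a set of users and $\mathcal Y$ a set of resources. Round $t$ proceeds as follows.

1. An adversary, who knows the entire past, announces $x^t\in\mathcal X$ and $y^t\in\mathcal Y$ and secretly fixes $p^t\in[-1,1]$.
2. The algorithm accepts ($s^t=1$) or rejects ($s^t=0$), possibly at random.
3. The algorithm learns $p^t$ if it accepted.

The payoff and benchmark of a group $H\subset\mathcal X$ are

$$p^{\le T}(H)=\sum_{t\le T:\,x^t\in H}s^tp^t,\qquad \mathrm{OPT}^{\le T}(H)=\max_{S\subset\mathcal Y}\sum_{t\le T:\,x^t\in H,\,y^t\in S}p^t .$$

**Theorem 1** *Let $N=|\mathcal X\cup\mathcal Y|$. There is a polynomial-time algorithm such that, for every adversary and every $T$,*

$$\mathbb E\max_{H\subset\mathcal X}\Big(\mathrm{OPT}^{\le T}(H)-p^{\le T}(H)\Big)=\mathcal O\big(\sqrt[3]{T^2N}\big).$$

The algorithm is not told $T$. The original analysis bounds the expected regret for fixed sets $H$ and $S$. Here both maxima are inside the expectation, so the sets may be chosen after the fact.

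### 2.2. Reputation systems: pairs of users

Now the adversary announces two users $x_0^t,x_1^t\in\mathcal X$. It secretly picks a distribution on $[-1,1]^2$, with means $\mu_0^t,\mu_1^t$, from which payoffs $(p_0^t,p_1^t)$ are drawn. Accepting reveals both payoffs. Define

$$p^{\le T}(H)=\sum_{i\in\{0,1\}}\ \sum_{t\le T:\,x_i^t\in H}s^tp_i^t,\qquad \mathrm{OPT}^{\le T}_{\mathrm{sym}}(H)=\sum_{t\le T:\,x_0^t,x_1^t\in H}2\min\{\mu_0^t,\mu_1^t\}.$$

**Theorem 2** *Let $N=|\mathcal X|$. There is a polynomial-time algorithm such that, for every adversary and every $T$,*

$$\mathbb E\max_{H\subset\mathcal X}\Big(\mathrm{OPT}^{\le T}_{\mathrm{sym}}(H)-p^{\le T}(H)\Big)=\mathcal O\big(\sqrt[3]{T^2N}\big).$$

These are Theorems 1 and 2 of Christiano (2016a). Appendix B also recovers his intermediate Theorem 3.

## 3. Sketch of the algorithm

### 3.1. An exponential-time approach

Let $v$ be the indicator vector of $H\cup S$. If we accept the pair $(x,y)$ with probability $q$, the expected regret of $H$ against $S$ grows by

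$$p\,(v_xv_y-q\,v_x^2).$$

Suppose that we kept a distribution over all $v$, favoring those with large regret so far. Setting $q=\mathbb E[v_xv_y]/\mathbb E[v_x^2]$ would make the average of this increment zero, whatever $p$ is. This is the condition under which exponential weights keeps every regret small.

### 3.2. Vectors in place of a distribution

The rule uses only second moments, so we replace them by inner products of vectors $w_a$, one for each participant. The algorithm becomes

$$\text{accept }(x,y)\text{ with probability about }\ \frac{\langle w_x,w_y\rangle}{\|w_x\|^2}.$$

The vectors are the columns of $M^{-1}$, where $M$ starts at the identity and each round subtracts a small multiple of the estimated regret form. If $M$ stays positive definite and its diagonal is rarely raised, then $v^\top Mv\ge0$ bounds the regret of every $v$.

The barrier $\operatorname{tr}M^{-1}$ controls positive definiteness. Its derivative under our update is proportional to $\langle w_x,w_y\rangle-q\|w_x\|^2$, which is the quantity that the rule cancels.

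## 4. The core algorithm

Fix an index set $V$ of size $n$, and call $\{0,1\}^V$ the *cube*. We identify a quadratic form $G$ with its symmetric matrix. For $v\in\mathbb R^V$ and a family of vectors $w=(w_a)_{a\in V}$, write

$$G(v)=\sum_{a,b}G_{ab}v_av_b,\qquad G(w)=\sum_{a,b}G_{ab}\langle w_a,w_b\rangle,\qquad |G|_1=\sum_{a,b}|G_{ab}|.$$

### 4.1. Matrix prediction

**The predictor $\mathcal P_\eta$** stores a matrix $M$, initially $I$. At all times $w_a$ denotes column $a$ of $M^{-1}$. When a form $G$ is submitted:

- Replace $M$ by $M-\eta G$.
- While some $a$ has $\|w_a\|>2$, add $1$ to $M_{aa}$.

Between submissions, therefore, $0<\|w_a\|\le2$ for every $a$.

**Lemma 3** *Submit forms $G^1,\dots,G^T$ with $\eta|G^t|_1\le1/4$, and let $w^t$ be the vectors just before $G^t$ is submitted. Then $M$ stays positive definite, every loop terminates, and every $v$ in the cube satisfies*

$$\sum_tG^t(v)\le\frac{2n}{\eta}+\sum_t\Big(G^t(w^t)+16\eta\,|G^t|_1^2\Big).$$

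### 4.2. The decision rule

One game covers all of our applications. In each round the algorithm receives two forms $A,B$, and a hidden payoff $p\in[-1,1]$ is fixed. These may depend on the past, including the current vectors $w$. The algorithm picks $s\in\{0,1\}$ and sees $p$ if $s=1$. The regret against $v$ is

$$R^T(v)=\sum_{t\le T}p^t\big(A^t(v)-s^tB^t(v)\big).$$

The example to keep in mind is $A=v_xv_y$ and $B=v_x^2$. In general we require:

- **(i)** $|A|_1,|B|_1\le2$, $B(w)>0$, and $A\ge0$ on the cube;
- **(ii)** if $A(w)>B(w)$, then $A\le B$ on the cube.

**The algorithm $\mathcal B_k$**, for an integer $k\ge16$, runs $\mathcal P_\eta$ with $\eta=k^{-2}$. In each round it computes $r=A(w)/B(w)$ and sets $s=1$ with the probability $q$ given below. It then submits $G=g\,(A-qB)$.

| case | $q$ | $g$ |
|---|---|---|
| $r\le0$ | $0$ | $1$ |
| $0<r\le1$ | $\lceil kr\rceil/k$ | $sp/q$ |
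| $r>1$ | $1$ | $-1$ |

In the middle case $g$ is an unbiased estimate of $p$. In the other two cases $g$ is the payoff that would make the decision look worst.

**The algorithm $\mathcal B$** runs a fresh copy of $\mathcal B_k$ for $nk^3$ rounds, for $k=16,32,64,\dots$ in turn.

**Theorem 4** *Under (i) and (ii), $\mathcal B$ satisfies $\ \mathbb E\max_{v\in\{0,1\}^V}R^T(v)=\mathcal O\big(\sqrt[3]{T^2n}\big)$ for every $T$.*

## 5. Reputation systems with unequal payoffs

With two unknown payoffs, there are two terms to cancel and only one probability $q$. The extra freedom comes from the benchmark, since $2\min\{\mu_0,\mu_1\}\le\lambda_0\mu_0+\lambda_1\mu_1$ for any nonnegative weights with sum $2$. We choose the weights so that both users ask for the same $q$.

Run $\mathcal B$ with $V=\mathcal X$. Given $(x_0,x_1)$, set

$$\lambda_j=\frac{2\|w_{x_j}\|^2}{\|w_{x_0}\|^2+\|w_{x_1}\|^2}\qquad(j=0,1).$$

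Flip a fresh fair coin $i\in\{0,1\}$ and play the round with

$$A=\lambda_i\,v_{x_0}v_{x_1},\qquad B=v_{x_i}^2,\qquad p=p_i.$$

For either value of the coin,

$$r=\frac{2\langle w_{x_0},w_{x_1}\rangle}{\|w_{x_0}\|^2+\|w_{x_1}\|^2}\le1. \tag{1}$$

Thus the decision is independent of the coin. Appendix C deduces Theorem 2 from this fact.

## 6. Conclusion

Manipulation resistance follows from writing each group's regret as a quadratic form and cancelling that form against a barrier. The exponent $2/3$ arises only from estimating payoffs that are hidden after a rejection. Whether a polynomial-time algorithm can reach $\mathcal O(\sqrt{TN})$, as Christiano (2016a) asks, is not settled here.

## Appendix A. Analyzing $\mathcal B$

### A.1. The potential

**Proof of Lemma 3** Fix $v$ in the cube, write $W=M^{-1}$, and let

$$\Phi=v^\top Mv+\operatorname{tr}W.$$

Initially $\Phi\le2n$, and $\Phi>0$ as long as $M\succ0$. We examine the two kinds of change to $M$.

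*Adding $1$ to $M_{aa}$.* This preserves $M\succ0$ and raises $v^\top Mv$ by at most $1$. By the Sherman–Morrison formula, it subtracts $w_aw_a^\top/(1+W_{aa})$ from $W$. Since $0<W_{aa}\le\|w_a\|$ and $\|w_a\|>2$, the trace falls by at least $\|w_a\|^2/(1+\|w_a\|)>1$. So $\Phi$ decreases, and the loop terminates because the trace stays positive.

*Subtracting $E=\eta G^t$.* Put $\delta=|E|_1\le1/4$. The matrix $WE=\sum_{a,b}E_{ab}w_ae_b^\top$ has operator norm at most $2\delta\le1/2$. Hence $M-\theta E=M(I-\theta WE)$ is invertible for all $\theta\in[0,1]$, and $M-E\succ0$ by continuity.

Let $W'=(M-E)^{-1}$, with columns $w_b'$. The identity $W'-W=WEW'$ says that $w_b'-w_b=WEw_b'$. This gives first $\|w_b'\|\le4$ and then $\|w_b'-w_b\|\le8\delta$. Taking traces in the same identity,

$$\operatorname{tr}W'-\operatorname{tr}W=\sum_{a,b}E_{ab}\langle w_a,w_b'\rangle\le E(w)+16\delta^2. \tag{2}$$

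Thus $\Phi$ rises by at most $-E(v)+E(w)+16\delta^2$. Sum over $t$, use $\Phi>0$ at the end, and divide by $\eta$. ∎

The lemma also controls sampling noise.

**Corollary 5** *Let $D^t$ be random forms with $\mathbb E[D^t\mid D^1,\dots,D^{t-1}]=0$ and $\eta|D^t|_1\le1/4$. Then*

$$\mathbb E\max_{v\in\{0,1\}^V}\sum_tD^t(v)\le\frac{2n}\eta+16\eta\sum_t\mathbb E|D^t|_1^2.$$

**Proof** Apply Lemma 3 to a separate copy of $\mathcal P_\eta$ that receives the $D^t$. Its vectors $w^t$ are determined by $D^1,\dots,D^{t-1}$, so $\mathbb E\,D^t(w^t)=0$. ∎

### A.2. Performance of the decision rule

**Lemma 6** *Under (i) and (ii), $\mathcal B_k$ satisfies $\ \mathbb E\max_vR^T(v)\le4nk^2+328\,T/k$.*

**Proof** Consider one round. Let $\xi=p-g$ if $0<r\le1$, and $\xi=0$ otherwise. We claim that

$$p\,(A-sB)\le G+\xi A\ \text{ on the cube},\qquad G(w)\le8|g|/k. \tag{3}$$

Note that $G(w)=g\,(r-q)B(w)$ and $0<B(w)\le8$. There are three cases.

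- If $r\le0$, then $s=0$ and $pA\le A=G$ by (i). Also $g(r-q)\le0$.
- If $r>1$, then $s=1$ and $p(A-B)\le B-A=G$ by (ii). Again $g(r-q)\le0$.
- If $0<r\le1$, then $gq=sp$, so $p(A-sB)=G+\xi A$. Also $|r-q|\le1/k$.

This proves (3).

In the middle row of the table $q\ge1/k$. So in every case, conditioned on everything before $s$ is drawn,

$$|g|,|\xi|\le k,\qquad \mathbb E|g|\le1,\qquad \mathbb E\,g^2,\ \mathbb E\,\xi^2\le k,\qquad \mathbb E\,\xi=0.$$

Moreover $|G|_1\le4|g|$ and $|\xi A|_1\le2|\xi|$. Since $\eta=k^{-2}$ and $k\ge16$, Lemma 3 applies to the forms $G^t$, and Corollary 5 applies to the forms $\xi^tA^t$. They give

$$\mathbb E\max_v\sum_tG^t(v)\le2nk^2+\frac{8T}k+\frac{256\,T}k,\qquad \mathbb E\max_v\sum_t\xi^tA^t(v)\le2nk^2+\frac{64\,T}k.$$

Add these bounds and use the first part of (3). ∎

### A.3. Removing the horizon

**Proof of Theorem 4** If $T\le16^3n$, then $R^T(v)\le4T\le64\sqrt[3]{T^2n}$.

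Otherwise, let $K\ge32$ be the parameter in use at round $T$. The previous copy ran to completion, so $n(K/2)^3\le T$. By Lemma 6, the copy with parameter $k$ contributes at most $332\,nk^2$, even if it is cut short. Summing the geometric series gives $\mathcal O(nK^2)=\mathcal O(\sqrt[3]{T^2n})$. ∎

## Appendix B. Algorithm for collaborative filtering

**Proof of Theorem 1** Let $V$ be the disjoint union of $\mathcal X$ and $\mathcal Y$, so $n\le2N$. Run $\mathcal B$ with $A^t=v_{x^t}v_{y^t}$ and $B^t=v_{x^t}^2$. Conditions (i) and (ii) hold because $w_{x^t}\ne0$ and $0\le A^t\le B^t$ on the cube. If $v$ indicates $H\subset\mathcal X$ together with $S\subset\mathcal Y$, then

$$R^T(v)=\sum_{t\le T:\,x^t\in H,\,y^t\in S}p^t\;-\;p^{\le T}(H).$$

Maximize over $H$ and $S$ and apply Theorem 4. The running time is bounded in Appendix D. ∎

Theorem 3 of Christiano (2016a) concerns pairs $x_0^t,x_1^t\in\mathcal X$ with a single payoff $p^t$. It asks one algorithm to bound

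$$\sum_{t\le T:\,x_0^t,x_1^t\in H}p^t-\sum_{t\le T:\,x_i^t\in H}s^tp^t$$

by $\mathcal O(\sqrt[3]{T^2N})$ for all $H$ and both $i\in\{0,1\}$. To obtain it, take $V=\mathcal X\times\{0,1\}$ and

$$A=\sum_{j\in\{0,1\}}v_{(x_0,j)}v_{(x_1,j)},\qquad B=\sum_{j\in\{0,1\}}v_{(x_j,j)}^2.$$

Conditions (i) and (ii) hold as before. The quantity to be bounded is $R^T(v)$ for the indicator $v$ of $H\times\{i\}$, so Theorem 4 applies.

## Appendix C. Algorithm for reputation systems

**Proof of Theorem 2** The regret is at most $4T$, so we may assume $T\ge N$. Use the algorithm of Section 5. Condition (i) holds since $0\le\lambda_i\le2$, and (ii) is vacuous by (1). In each round, define the forms

$$F=(\lambda_0\mu_0+\lambda_1\mu_1)\,v_{x_0}v_{x_1}-s\,\big(p_0v_{x_0}^2+p_1v_{x_1}^2\big),\qquad D=F-2p_i\,(A-sB).$$

The weights are nonnegative and sum to $2$. Hence, for the indicator $v$ of $H$,

$$\mathrm{OPT}^{\le T}_{\mathrm{sym}}(H)-p^{\le T}(H)\le\sum_tF^t(v)=2R^T(v)+\sum_tD^t(v).$$

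Condition on the past and on the adversary's pair and distribution. By (1), this fixes $q$ as well as $\lambda_0$ and $\lambda_1$, so $s$, $i$ and $(p_0,p_1)$ are independent. Both $F$ and $2p_i(A-sB)$ then have mean

$$(\lambda_0\mu_0+\lambda_1\mu_1)\,v_{x_0}v_{x_1}-q\,\big(\mu_0v_{x_0}^2+\mu_1v_{x_1}^2\big).$$

So $D$ has conditional mean zero, and $|D|_1\le10$. Corollary 5 with $\eta=\frac1{40}\sqrt{N/T}$ gives

$$\mathbb E\max_v\sum_tD^t(v)\le120\sqrt{TN}\le120\sqrt[3]{T^2N}.$$

Theorem 4 bounds the remaining term, and Appendix D bounds the running time. ∎

## Appendix D. Running time

By (2), each subtraction raises $\operatorname{tr}M^{-1}$ by at most $4\delta+16\delta^2\le2$. Each diagonal increment lowers it by more than $1$. So $T$ submissions cause at most $n+2T$ increments.

In our applications every change to $M$ has rank at most $4$, so the Woodbury formula updates $M^{-1}$ in $\mathcal O(n^2)$ operations. Including restarts, $T$ rounds take $\mathcal O(N^2(N+T))$ arithmetic operations.

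For polynomial bit complexity, round each coefficient of $G$ toward zero to a multiple of $1/k$ before submitting it. Since $G$ has at most four monomials, this changes $G(v)$ by at most $4/k$ and $G(w)$ by at most $16/k$, and it does not increase $|G|_1$. The bound of Lemma 6 grows by at most $20T/k$, which affects only constants.

The matrix $2k^3M$ then has polynomially bounded integer entries, so $M^{-1}$ can be computed exactly in polynomial time. Finally, $k$ is a power of two, so $s$ can be sampled from $\log_2k$ fair bits.
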